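\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{sublemma}{Sublemma}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\cF{{\mathcal F}}
\def\one{{\mathbf 1}}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{On the points of analyticity of entropy rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The entropy rate of a hidden Markov source is analytic in its parameters as
long as these are positive. If some of them vanish, it may or may not be
analytic, and Han and Marcus left open the problem of finding necessary and
sufficient conditions. We give such conditions for functions of finite Markov
chains with a unique stationary distribution, for hidden Markov models with
an irreducible aperiodic transition matrix, and for irreducible quantum
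random walks. There are at least two output symbols, and analyticity refers
to all parameters, which for quantum walks include the non-unitary ones.
We show that entropy rate is analytic at a parameter if and only if the word
probabilities have no zeros in a common complex neighbourhood of it. This
holds if and only if the matrix products that generate the source are
dominated: their norms are nonzero and multiplicative up to a constant, and
they approach rank one at a uniform exponential rate.
\end{abstract}

\section{Introduction}

For hidden Markov sources (HMSs), entropy rate is given by an integral that
can rarely be evaluated \cite{Blackwell}. Much work has therefore gone into
its regularity. Sch\"onhuth \cite{Schoenhuth} proved that entropy rate is
Lipschitz continuous in total variation, and derived its existence for a
class of sources that contains HMSs and quantum random walks (QRWs). He asked
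whether stronger analytic properties hold. He also observed that total
variation does not capture the dependence on the parameters of a model.

That dependence is our subject. Han and Marcus \cite{HM} proved that the
entropy rate of a function of a Markov chain is analytic in the transition
matrix wherever this matrix is positive. At matrices with zero entries, which
describe constrained sources and noiseless limits, they found both analytic
and non-analytic examples. They left the general criterion open
\cite[sec.~6]{HM} and settled the case of two symbols, one of which is
emitted by a single state. The same question arises for QRWs, which lie on
the boundary of the set of open quantum walks as soon as the coin space has
dimension two or more.

\medskip
We solve the problem of Han and Marcus for all chains with a unique
stationary distribution. The same criterion applies to hidden Markov models
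with an irreducible aperiodic transition matrix, and to irreducible QRWs
viewed among all open walks. For irreducible models it reads as follows.
Entropy rate is analytic precisely if
\[
P(uv)\ge c\,P(u)P(v)>0\qquad\text{for some $c$ and all words $u,v$},
\]
and the normalized matrix products that generate $P$ approach rank one along
\emph{every} infinite sequence of symbols. So a single exceptional sequence,
even one of probability zero, produces a singularity.

The difficulty is necessity. Entropy rate is a limit of sums of exponentially
many logarithms, and their singularities might cancel. We reweight the source
until one symbol becomes almost certain, and show that analyticity survives
this deformation. At its end the Taylor coefficients sort the words by their
number of rare symbols, and cancellation can be excluded one coefficient at
a time.

\medskip
Section~\ref{sec.prelim} introduces the models. Section~\ref{sec.main}
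contains the theorem and its proof, except for chains with transient states,
which are treated in appendix~\ref{app}. Section~\ref{sec.examples} gives
examples and a comparison with earlier work, and
section~\ref{sec.conclusion} lists open problems.

\section{Random sources and entropy rate}\label{sec.prelim}

Throughout, $\Sigma$ is a finite alphabet with $|\Sigma|\ge2$, and $|w|$ is
the length of a word $w\in\Sigma^*$. Constants $C,c>0$ and $\kappa\in(0,1)$
may change from line to line but never depend on words. We write $f\asymp g$
for $cg\le f\le Cg$.

Let $V$ be a Euclidean space of row vectors of dimension $d$. Let
$K\subset V$ be a closed, convex, pointed cone with interior points, and let
$K^*$ be the dual cone of column vectors. A linear map $N$ is
\emph{nonnegative} if $KN\subset K$, and \emph{positive} if it maps
$K\setminus\{0\}$ into $\inte K$. We write $N\le N'$ if $N'-N$ is
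nonnegative. A nonnegative $N\ne0$ is \emph{irreducible} if a power of $I+N$
is positive. A map is \emph{proximal} if it has a nonzero, algebraically
simple eigenvalue that exceeds all others in modulus.

We use the Perron--Frobenius theorem for cones \cite[ch.~1]{BP}. The spectral
radius of a nonnegative map is an eigenvalue, with eigenvectors in $K$ and
$K^*$. For an irreducible map it is nonzero and simple, and the eigenvectors
are interior. A nonnegative map with a positive power is proximal.

Fix $x_0\in\inte K$ and $y_0\in\inte K^*$ with $x_0y_0=1$, and put
$\langle N\rangle:=x_0Ny_0$. Then $\langle N\rangle\asymp\|N\|$ uniformly
over all nonnegative $N$.

\subsection{Models}

A model assigns nonnegative maps $M_a=AE_a$, $a\in\Sigma$, to a parameter
$\theta$. The parameter ranges over a closed convex cone $\Theta$ with
interior points in a real vector space. We consider two kinds.

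\paragraph{Block models.}
Here $V=\bigoplus_aV_a$ with $V_a\ne0$, $K=\bigoplus_aK_a$, and $E_a$ is the
projection onto $V_a$. The parameter is $\theta=A$. Each block
$A_{aa'}:V_a\to V_{a'}$ ranges over a given closed convex cone of nonnegative
maps that has interior points in $\mathrm{Hom}(V_a,V_{a'})$. Orthants and
nonnegative matrices give the \emph{functions of Markov chains}, where $V_a$
is spanned by the states that emit $a$. Positive semidefinite matrices and
completely positive maps give the \emph{open quantum walks} with node set
$\Sigma$ (cf.~\cite{Attal}).

\paragraph{Emission models.}
Here $K$ is the orthant and $\theta=(A,(E_a)_a)$, with a nonnegative
transition matrix $A$ and nonnegative diagonal emission matrices $E_a$.
These are hidden Markov models, parameterized as in \cite{Schoenhuth}.

\medskip
Write $M_w:=M_{w_1}\cdots M_{w_n}$, $M_\emptyset:=I$ and $M:=\sum_aM_a$. We
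call $\theta$ irreducible if $M$ is. For $\theta\in\inte\Theta$, both $A$ and
$M$ are positive and no $E_a$ is zero.

\subsection{Entropy rate}

We call $\theta$ \emph{regular} if the spectral radius $\rho=\rho(\theta)$ of
$M$ is a nonzero, algebraically simple eigenvalue. This is an open condition
in $\Theta$. The spectral projection $\Pi$ is then nonnegative, and $\Pi=rl$
with $l:=x_0\Pi$ and $r:=\Pi y_0/\langle\Pi\rangle$. The formula
\begin{equation}\label{eq.source}
P_\theta(w):=\rho^{-|w|}\,lM_wr
\end{equation}
defines a stationary source, with entropy rate
\[
H(\theta):=-\lim_{n\to\infty}\frac1n\sum_{|w|=n}P_\theta(w)\log P_\theta(w).
\]
The functions $\rho,l,r$, and hence all word probabilities, extend
holomorphically to one complex neighbourhood of a regular parameter.

\begin{definition}
$H$ is \emph{analytic} at a regular $\theta\in\Theta$ if some holomorphic
function on a complex neighbourhood $U$ of $\theta$ agrees with $H$ on
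$U\cap\Theta$.
\end{definition}

Usually parameters are normalized: $A$ is stochastic or trace preserving, and
$\sum_aE_a=I$. Restricting the definition to normalized parameters, as in
\cite{HM}, gives the same notion. Indeed, nearby parameters can be normalized
by an analytic map that preserves the source. In the classical cases one
absorbs $\sum_aE_a$ into $A$ and replaces $A$ by
$\rho^{-1}\mathrm{diag}(r)^{-1}A\,\mathrm{diag}(r)$. In the quantum case one
conjugates $A/\rho$ by the map $\sigma\mapsto r^{1/2}\sigma r^{1/2}$.
Moreover, a normalized regular model has entropy rate $H(\theta)$ from every
initial state, because $P_\theta$ is the stationary mean \cite{Schoenhuth}.

\subsection{Domination}

If $s_1\ge s_2\ge\dots$ are the singular values of $N$, its exterior square
has norm $\|\wedge^2N\|=s_1s_2$ (with $s_2=0$ in dimension one).

\begin{definition}
$\theta$ is \emph{dominated} if there are $C$ and $\kappa<1$ such that, for
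all words,
\begin{gather}
0<\|M_u\|\,\|M_v\|\le C\|M_{uv}\|,\tag{D1}\\
\|\wedge^2M_w\|\le C\kappa^{|w|}\|M_w\|^2.\tag{D2}
\end{gather}
\end{definition}

\begin{lemma}\label{l.interior}
Every $\theta\in\inte\Theta$ is dominated, and $xM_wy\asymp\|M_w\|$ for
$x\in K\setminus\{0\}$ and $y\in\inte K^*$. The constants are locally uniform
in $\theta,x,y$.
\end{lemma}

\Pf We have $c\,y_0x_0\le A\le C\,y_0x_0$. Applied to the first factor of
$M_w$, this gives the second claim. Applied to the first factor of $M_v$ in
$\langle M_uM_v\rangle$, it gives (D1), since $\langle M_a\rangle>0$.

The maps $E_aA$ send $\inte K$ to sets of finite Hilbert diameter. By
Birkhoff's theorem \cite{Birkhoff} they contract the Hilbert metric by a
factor $\kappa<1$. Hence, for $x,x'\in K\setminus\{0\}$ and nonempty $w$,
there is $\beta>0$ with
$\beta xM_w\le x'M_w\le\beta(1+C\kappa^{|w|})xM_w$ in the order of $K$. Thus
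$\|xM_w\wedge x'M_w\|\le C\kappa^{|w|}\|xM_w\|\|x'M_w\|$. Letting $x,x'$ run
through a basis contained in $K$ gives (D2). \qed

\subsection{Cross ratios}

Let $Z(w)=xM_wy$ with $xy=1$, where complex entries are allowed. Provided
that the denominators are nonzero, define for $a,a'\in\Sigma$
\[
R(a):=Z(a),\qquad R(aua'):=\frac{Z(aua')Z(u)}{Z(au)Z(ua')}.
\]
Telescoping gives
\begin{equation}\label{eq.product}
Z(w)=\prod_{1\le i\le j\le|w|}R(w_i\dots w_j).
\end{equation}
The difference of numerator and denominator of $R(aua')$ equals
$(xM_a\wedge x)(\wedge^2M_u)(M_{a'}y\wedge y)$, so
\begin{equation}\label{eq.det}
|Z(aua')Z(u)-Z(au)Z(ua')|\le C\|\wedge^2M_u\|.
\end{equation}
We need two consequences of (\ref{eq.product}). First, if $Z>0$ and $P$ is a
stationary source, then Ces\`aro summation gives
\begin{equation}\label{eq.series}
\lim_{n\to\infty}\frac1n\sum_{|w|=n}P(w)\log Z(w)
=\sum_{n\ge1}\sum_{|w|=n}P(w)\log R(w)
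\end{equation}
whenever the series converges. Second, put
$d_j:=\max_{|w|=j}\bigl|\log|R(w)|\bigr|$. If $\sum_{j\le n}jd_j\le B$, then
\begin{equation}\label{eq.quasi}
\left|\frac{Z(uv)}{Z(u)Z(v)}\right|,\quad
\left|\frac{Z(aw)}{Z(w)}\right|,\quad
\left|\frac{Z(wa)}{Z(w)}\right|\quad\in\quad[e^{-B},e^B]
\end{equation}
for $|uv|\le n$ and $|w|<n$.

\section{Analyticity of entropy rate}\label{sec.main}

\begin{theorem}[Criterion for analyticity]\label{t.main}
Let $\theta$ be the parameter of
\begin{enumerate}
\item[(i)] an irreducible block model, or
\item[(ii)] a function of a Markov chain whose stochastic transition matrix
has a unique stationary distribution, or
\item[(iii)] a normalized emission model whose transition matrix is
irreducible and aperiodic.
\end{enumerate}
Then the following are equivalent.
\begin{enumerate}
\item[(a)] $H$ is analytic at $\theta$.
\item[(b)] There is a complex neighbourhood $U$ of $\theta$ such that
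$P_{\theta'}(w)\ne0$ for all $\theta'\in U$ and all words $w$.
\item[(c)] $\theta$ is dominated.
\end{enumerate}
\end{theorem}

For irreducible models the criterion can be stated without a rate.

\begin{corollary}\label{c.main}
In cases (i) and (iii), $H$ is analytic at $\theta$ if and only if
$P_\theta(uv)\ge cP_\theta(u)P_\theta(v)>0$ for some $c$ and all words, and
\[
\liminf_{n\to\infty}\frac{s_2(M_{a_1\dots a_n})}{s_1(M_{a_1\dots a_n})}=0
\qquad\text{for every sequence }(a_n)\text{ in }\Sigma.
\]
\end{corollary}

\Pf Since $l$ and $r$ are interior, $P_\theta(w)\asymp\rho^{-|w|}\|M_w\|$. So
the first condition is (D1). Given (D1), the function
$f(w)=C^2s_2(M_w)/s_1(M_w)$ satisfies $f(uv)\le f(u)f(v)$. If every sequence
has a nonempty prefix with $f\le1/2$, then by compactness such prefixes can
be chosen of bounded length. Cutting a word into them gives (D2). The
converse is clear. \qed

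We prove the theorem in a series of lemmata.

\subsection{Domination implies analyticity}

\begin{lemma}\label{l.suff}
For every regular $\theta$, (c) implies (a) and (b).
\end{lemma}

\Pf Divide all $M_a$ by $\rho$, at $\theta$ and at nearby complex parameters.
At $\theta$, (D1) and $\sum_{|u|=m}\|M_u\|\ge\|M^m\|\ge1$ give
$\langle M^mM_wM^{m'}\rangle\ge c\|M_w\|$ for all $m,m'$. As
$(1-s)\sum_ms^mM^m\to\Pi$ for $s\uparrow1$, and
$\Pi M_w\Pi=P_\theta(w)\Pi$, we obtain $P_\theta(w)\asymp\|M_w\|$.

Consider the cross ratios of $Z=P$. By (D1), (D2) and (\ref{eq.det}),
$d_j(\theta)=O(\kappa^j)$. Put $B:=2+\sum_jjd_j(\theta)$ and choose $N$ with
\[
\|\wedge^2M_w\|<\tfrac12e^{-2B}|P(w)|^2\qquad(|w|=N).
\]
This persists on a small complex neighbourhood $U_0$, on which the $P(w)$
with $|w|\le N$ stay away from zero.

Suppose that, at a point of $U_0$, no word of length less than $n$ has
$P(w)=0$, and that $\sum_{j<n}jd_j\le B$. Cut a word $u$ of length $n-2$ into
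$q$ blocks of length $N$ and a shorter rest. Using (\ref{eq.quasi}) $q$ times
we get $\|\wedge^2M_u\|\le C2^{-q}|P(u)|^2$. Hence, by (\ref{eq.det}) and
(\ref{eq.quasi}),
\begin{equation}\label{eq.step}
|R(w)-1|\le C_12^{-n/N}\qquad(|w|=n),
\end{equation}
where $C_1$ depends neither on $n$ nor on the point.

Choose $N_1\ge1$ with $\sum_{n>N_1}2nC_12^{-n/N}\le1$. Then choose a
neighbourhood $U\subset U_0$ on which $\mathrm{Re}\,R(w)>0$ for $|w|\le N_1$
and $\sum_{j\le N_1}jd_j\le B-1$. Since $|\log z|\le2|z-1|$ for
$|z-1|\le1/2$, induction shows that the supposition, and with it
(\ref{eq.step}), holds on $U$ for all $n>N_1$. This proves (b).

The sequence $\sum_{|w|=n}\|M_w\|$ is submultiplicative, and it is bounded at
$\theta$. After shrinking $U$ it is therefore $O(2^{n/(2N)})$ on $U$. So
$-\sum_wP(w)\log R(w)$ converges uniformly on $U$. By (\ref{eq.series}) its
sum agrees with $H$ on $U\cap\Theta$. \qed

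\subsection{Absence of zeros implies domination}

For $g\in\inte\Theta$ we write $\theta(t):=\theta+tg$ and
$M_w(t):=M_w(\theta(t))$. Note that $\theta(t)\in\inte\Theta$ for $t>0$. We
call $g$ \emph{generic} if, for some finite set $W$ of words, the maps
$M_u(t)$, $u\in W$, form a basis of all linear maps for some $t$. They then
do so for all but finitely many $t\in\C$.

\begin{lemma}\label{l.generic}
For every $\theta\in\Theta$ there is a generic $g$.
\end{lemma}

\Pf We may assume $d\ge2$. Linear independence is the nonvanishing of a
polynomial in the parameter. So it suffices to find one parameter, not
necessarily in $\Theta$, at which the $M_a$ generate the full matrix algebra.

In both kinds of models we can take the $E_a$ to be projections with sum $I$,
one of which, $E_b$, is not scalar. In a generic basis no entry of $E_b$
vanishes. Let $A$ be diagonal in such a basis, with distinct nonzero
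eigenvalues. The algebra contains $M=A$, hence all diagonal matrices, hence
$E_b=A^{-1}M_b$, and hence all matrix units. \qed

We will twice use the two-constants theorem \cite[ch.~4]{Ransford}. Let $f$
be holomorphic near a closed disc, with $\|f\|\le m_1$ on the disc and
$\|f\|\le m_0\le m_1$ on a segment in it. Then
$\|f(t)\|\le m_0^{\omega(t)}m_1^{1-\omega(t)}$, where $\omega$ is the
harmonic measure of the segment in the slit disc, and $\omega=1$ on the
segment.

\begin{lemma}\label{l.zerofree}
Let $g$ be generic. Let $x(t),y(t)$ be holomorphic for $|t|<\eta$ with
$xy=1$, and suppose that $x(t)\in K$ and $y(t)\in\inte K^*$ for $0<t<\eta$.
If none of the functions $Z_t(w)=x(t)M_w(t)y(t)$ has a zero in $|t|<\eta$,
then $\theta$ is dominated.
\end{lemma}

\Pf Take the branches of $\log Z_t(w)$ that are real on $(0,\eta)$. The real
parts of the functions $|w|^{-1}\log Z_t(w)$ are locally uniformly bounded
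above. By lemma~\ref{l.interior} the functions are bounded at $t=\eta/2$. By
the Borel--Carath\'eodory inequality they are thus locally uniformly bounded.

For fixed words $u,v$, lemma~\ref{l.interior} shows that
$|w|^{-1}(\log Z_t(uwv)-\log Z_t(w))$ tends to $0$ on $(0,\eta)$ as
$|w|\to\infty$. Vitali's theorem gives
\begin{equation}\label{eq.subexp}
|Z_t(uwv)/Z_t(w)|=e^{o(|w|)}
\end{equation}
locally uniformly in the disc.

Choose $0<s'<s<\eta$ such that the $M_u(t)$, $u\in W$, form a basis at all
points of the circles $|t|=s$ and $|t|=s'$. There the vectors $xM_u$ span the
row space and the vectors $M_vy$ span the column space. So on both circles
\begin{equation}\label{eq.span}
\|M_w(t)\|\le C\max_{u,v\in W}|Z_t(uwv)|.
\end{equation}
The function $\wedge^2M_w(t)/Z_t(w)^2$ is holomorphic. By (\ref{eq.subexp}),
(\ref{eq.span}) and the maximum principle, its norm is at most $e^{o(|w|)}$
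for $|t|\le s$. By lemma~\ref{l.interior} it is exponentially small in $|w|$
on $[s/4,s/2]$. By the two-constants theorem it is exponentially small,
uniformly for $|t|\le s'$.

Together with (\ref{eq.det}) and (\ref{eq.subexp}), this gives
$d_j=O(\kappa^j)$ for $|t|\le s'$. By (\ref{eq.quasi}),
$|Z_t(uv)|\asymp|Z_t(u)||Z_t(v)|$ on that disc. Now (\ref{eq.span}) gives
$\|M_w(t)/Z_t(w)\|\le C$ for $|t|=s'$, and the maximum principle gives the
same at $t=0$. Hence $\|M_w(0)\|\asymp|Z_0(w)|$, and both (D1) and (D2)
follow. \qed

\subsection{Analyticity survives tilting}

Fix a symbol $b$, and let $k(w)$ be the number of letters of $w$ other than
$b$. The \emph{tilted parameter} $\theta[\lambda]$ is obtained by multiplying
all $M_a$, $a\ne b$, by $\lambda$. To this end one scales the blocks of $A$
that map to $V_a$, or the matrices $E_a$, respectively. For $\lambda>0$
tilting is a linear automorphism of $\Theta$. It multiplies $M_w$ by
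$\lambda^{k(w)}$.

The sequence
\[
\Gamma_n(\theta):=\sum_{|w|=n}\|\wedge^2M_w\|^{1/2}
\]
is submultiplicative. We call $\theta$ \emph{gapped} if it is regular and
$\Gamma_n(\theta)<\rho(\theta)^n$ for some $n$. This is an averaged form of
(D2). Note that $\theta[0]$ is gapped if and only if $M_b$ is proximal.

\begin{lemma}\label{l.gap}
If $\theta$ is irreducible and $M_b$ is proximal, then $\theta[\lambda]$ is
gapped for all $\lambda\in[0,1]$.
\end{lemma}

\Pf Tilting by $\lambda>0$ preserves the hypotheses, so it suffices to treat
$\theta$ itself. Scale so that $\rho=1$; then $P_\theta(w)\asymp\|M_w\|$. Let
$\mu$ be the spectral radius of $M_b$. Choose $J$ with
$\sum_{j<J}M^j\ge c\,rl$. Then
\[
\sum_{j<J}lM_uM^jM_b^mr\ge cP_\theta(u)P_\theta(b^m)\ge c'P_\theta(u)\mu^m.
\]
So, after any word $u$, the run $b^m$ occurs within the next $m+J$ letters
with conditional probability at least $c\mu^m$. Let $q_n$ be the probability
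that the first $n$ letters avoid $b^m$. Then
$\sum_nq_n\le C(m+J)\mu^{-m}$.

Split each word that contains $b^m$ at the first occurrence. Proximality
gives $\|\wedge^2M_b^m\|^{1/2}\le C(\kappa\mu)^m$, and therefore
\[
\Gamma_n\le Cq_n+C\|\wedge^2M_b^m\|^{1/2}\sum_jq_j\le Cq_n+C(m+J)\kappa^m,
\]
with $C$ independent of $m$ and $n$. Choosing first $m$ and then $n$ large
makes this less than $1$. \qed

\begin{sublemma}\label{sl.hartogs}
Let $D\subset\C$ be a domain, and let $F(t,\lambda)$ be bounded on
$(0,\delta)\times D$ and holomorphic in $\lambda$. Call $\lambda_0\in D$
\emph{good} if some holomorphic function on a bidisc about $(0,\lambda_0)$
agrees with $F$ for $t>0$. If one point of $D$ is good, then all are.
\end{sublemma}

\Pf Let $\lambda_0$ be good, and let $D$ contain the disc of radius $4s$
about it. We show that all points within distance less than $2s$ are good.
The good set is then open and closed in $D$.

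Expand the holomorphic function as $\sum_kc_k(t)(\lambda-\lambda_0)^k$. For
suitable $\eta>0$ and $s_0\in(0,s)$, Cauchy's estimates give
$|c_k|\le Cs_0^{-k}$ for $|t|\le\eta$. Applied to $F$, they give
$|c_k|\le C(4s)^{-k}$ on $[0,\eta]$. The harmonic measure of this segment
tends to $1$ as $t\to0$. By the two-constants theorem,
$|c_k|\le C(2s)^{-k}$ on a disc about $0$ that does not depend on $k$. So the
series provides the required extension. \qed

Fix $g\in\inte\Theta$. Let $\rho(t,\lambda)$, $l(t,\lambda)$, $r(t,\lambda)$
belong to the parameter $\theta(t)[\lambda]$. Its source is
\begin{equation}\label{eq.tilted}
p_{t,\lambda}(w)=\lambda^{k(w)}\rho(t,\lambda)^{-|w|}\,
l(t,\lambda)M_w(t)r(t,\lambda).
\end{equation}
For $t,\lambda>0$ the vectors $l,r$ are interior, so that
\begin{equation}\label{eq.HL}
H(\theta(t)[\lambda])=\log\rho(t,\lambda)-(1-p_{t,\lambda}(b))\log\lambda
-L(t,\lambda),
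\end{equation}
where
\[
L(t,\lambda):=\lim_{n\to\infty}\frac1n\sum_{|w|=n}p_{t,\lambda}(w)
\log\|M_w(t)\|.
\]

\begin{lemma}\label{l.propagate}
Let $H$ be analytic at $\theta$, and let $\theta[\lambda]$ be gapped for all
$\lambda\in[\lambda_0,1]$, where $0\le\lambda_0\le1$. Then some holomorphic
function near $(0,\lambda_0)$ agrees with $L$ for $t,\lambda>0$.
\end{lemma}

\Pf The Perron root is simple along the segment. So $\rho,l,r$ and
(\ref{eq.tilted}) extend holomorphically to $|t|<\delta$ and $\lambda\in D$,
where $D$ is the $\delta$-neighbourhood of $[\lambda_0,1]$ in $\C$ and
$\delta$ is small.

For $0<t<\delta$, let $R_t$ be the cross ratios of
$Z(w)=\langle M_w(t)\rangle$. They do not depend on $\lambda$. For $w=aua'$,
both numerator and denominator of $R_t(w)$ are at least $c\|M_w(t)\|^2$. From
$\log(1+z)\le\sqrt z$ and (\ref{eq.det}) we obtain
\begin{equation}\label{eq.sqrt}
\|M_w(t)\|\,|\log R_t(w)|\le C\|\wedge^2M_u(t)\|^{1/2},
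\end{equation}
with $C$ independent of $t$. For $|w|=1$ the left side is bounded. Hence, for
$n\ge2$,
\begin{equation}\label{eq.term}
\sum_{|w|=n}|p_{t,\lambda}(w)\log R_t(w)|
\le C|\rho(t,\lambda)|^{-n}\,\Gamma_{n-2}\bigl(\theta(t)[\,|\lambda|\,]\bigr).
\end{equation}
Each $\lambda_1\in[\lambda_0,1]$ has an $m$ with
$\Gamma_m(\theta[\lambda_1])<\rho(0,\lambda_1)^m$. By continuity,
submultiplicativity and compactness, the right side of (\ref{eq.term}) is
$O(\kappa^n)$ uniformly on $(0,\delta)\times D$ if $\delta$ is small.

By (\ref{eq.series}), the series $\sum_wp_{t,\lambda}(w)\log R_t(w)$ thus
extends $L$ to a bounded function on $(0,\delta)\times D$ that is holomorphic
in $\lambda$. The point $\lambda=1$ is good by (\ref{eq.HL}) and the identity
theorem. Sublemma~\ref{sl.hartogs} completes the proof. \qed

\subsection{Analyticity implies absence of zeros}

\begin{sublemma}\label{sl.monodromy}
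Let $f_1,\dots,f_m$ be holomorphic for $|t|<s$ and positive on $(0,s)$. If
$\sum_if_i\log f_i$ extends holomorphically from $(0,s)$ to the disc, then no
$f_i$ has a zero in the disc.
\end{sublemma}

\Pf Let $m_i\ge0$ be the order of $f_i$ at a point $t_0$. Continue the sum
along a loop, based at $t_1\in(0,s)$, that winds once around $t_0$ and around
no other zero of any $f_i$. Its value changes by
$2\pi\mathrm{i}\sum_im_if_i(t_1)$. This must vanish, so all $m_i$ are zero.
\qed

\begin{lemma}\label{l.key}
Let $H$ be analytic at $\theta$, and let $\theta[\lambda]$ be gapped for all
$\lambda\in[0,1]$. Then $\theta$ is dominated.
\end{lemma}

\Pf Take a generic $g$. Put $\mu(t):=\rho(t,0)$, $x(t):=l(t,0)$ and
$y(t):=r(t,0)$. These are the leading eigenvalue and eigenvectors of the
proximal map $M_b(t)$. For small $t>0$ we have $x\in K$, and
$y=AE_by/\mu\in\inte K^*$ because $A$ is positive. By
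lemma~\ref{l.zerofree} it suffices to find a disc about $0$ in which none of
the functions
\[
Z_t(w):=\mu(t)^{-|w|}\,x(t)M_w(t)y(t)
\]
vanishes.

Choose $\eta$ so small that the extension of $L$ at $(0,0)$ from
lemma~\ref{l.propagate}, as well as $\rho,l,r$, are holomorphic near the
closed bidisc of radius $\eta$, and that
\begin{equation}\label{eq.power}
(M_b(t)/\mu(t))^m=y(t)x(t)+O(\kappa^m)\qquad(|t|\le\eta).
\end{equation}
In particular, $|\mu|^{-|w|}\|M_w\|\le C_k$ whenever $k(w)\le k$.

\medskip\noindent\emph{Step 1: the Taylor coefficients.}
From now on $R_t$ denotes the cross ratios of $Z_t$. Since
$Z_t(bw)=Z_t(w)=Z_t(wb)$, we have $R_t(w)=1$ if $w$ begins or ends with $b$.
Call the other nonempty words \emph{reduced}.

Fix $t>0$. By lemma~\ref{l.interior}, (\ref{eq.sqrt}) and (\ref{eq.term})
also hold for these cross ratios, with constants depending on $t$. So
(\ref{eq.series}) gives
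\[
L(t,\lambda)=\log\mu(t)+\sum_{w\text{ reduced}}p_{t,\lambda}(w)\log R_t(w),
\]
with uniform convergence for complex $\lambda$ near $0$. Let $q_{k,w}(t)$ be
the coefficient of $\lambda^k$ in $p_{t,\lambda}(w)$. It follows that, for
every $k\ge1$, the function
\begin{equation}\label{eq.coeff}
c_k(t)=\sum_{w\text{ reduced},\;k(w)\le k}q_{k,w}(t)\log R_t(w)
\qquad(0<t<\eta)
\end{equation}
extends holomorphically to $|t|<\eta$.

By (\ref{eq.tilted}), $q_{k,w}$ is holomorphic there, and
\begin{equation}\label{eq.top}
q_{k,w}(t)=Z_t(w)\qquad\text{if }k(w)=k.
\end{equation}
On the circle $|\lambda|=c/|w|$ the factor $|\mu(t)/\rho(t,\lambda)|^{|w|}$
is bounded. Cauchy's estimate therefore gives $|q_{k,w}|\le C_k|w|^k$.

\medskip\noindent\emph{Step 2: induction on $k$.}
We claim that for every $k$ and every $s<\eta$
\begin{equation}\label{eq.claim}
\inf\{|Z_t(w)|:\ |t|\le s,\ k(w)\le k\}>0.
\end{equation}
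For $k=0$ we have $Z_t(w)=1$. Assume the claim for $k-1$, and fix $s<\eta$.

Let $w$ be a reduced word of large length $n$ with $k(w)\le k$. Then
$w=ub^mv$ with $m\ge n/k-1$, where $u$ contains the first and $v$ the last
letter of $w$. Thus $k(u),k(v)\le k-1$. By (\ref{eq.power}),
\begin{equation}\label{eq.factor}
Z_t(w)=Z_t(u)Z_t(v)+O(\kappa^m).
\end{equation}
The same holds if the first letter of $u$, the last letter of $v$, or both
are deleted. By induction, all four main terms are bounded away from zero for
$|t|\le s$. They cancel in the cross ratio, so $R_t(w)=1+O(\kappa^{n/k})$.

There are $O(n^k)$ such words of length $n$. Hence, for a large $n_0$, the
part of (\ref{eq.coeff}) with $|w|>n_0$ extends holomorphically to $|t|<s$.

Finitely many terms remain. If $k(w)<k$, then $\log R_t(w)$ extends
holomorphically by induction. If $k(w)=k$, the same is true of
$\log R_t(w)-\log Z_t(w)$, because deleting the first or last letter of a
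reduced word lowers $k(w)$. In view of (\ref{eq.top}), the finite sum
\[
\sum_{w\text{ reduced},\;k(w)=k,\;|w|\le n_0}Z_t(w)\log Z_t(w)
\]
therefore extends holomorphically to $|t|<s$. By sublemma~\ref{sl.monodromy}
none of these $Z_t(w)$ vanishes there.

The longer reduced words are bounded below by (\ref{eq.factor}), and leading
or trailing $b$'s do not affect $Z_t$. This proves (\ref{eq.claim}) for all
radii smaller than $s$. As $s<\eta$ was arbitrary, the induction is complete.
\qed

\subsection{Proof of the theorem}

Lemma~\ref{l.key} needs a proximal symbol. We obtain one by applying that
same lemma at a nearby parameter.

\begin{lemma}\label{l.proximal}
Let $\theta$ be a regular parameter of a block model, or as in (iii). If $H$
is analytic at $\theta$, then every $M_a$ is proximal.
\end{lemma}

\Pf Fix $a$ and choose $b\ne a$. We construct an irreducible $\theta'$,
arbitrarily close to $\theta$, such that $M'_b$ is proximal and $M'_a$ has
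the same spectrum as $M_a$.

In a block model, add a small interior element to every block except
$A_{aa}$. Then $A'^2$ and $A'_{bb}$ are positive. The nonzero spectra of
$M'_a$ and $M'_b$ are those of $A_{aa}$ and $A'_{bb}$, so $\theta'$ is as
required. In case (iii), replace $E_b$ by $E_b+\epsilon I$. Then
$M'_b\ge\epsilon A$ has a positive power, and $M'_a=M_a$.

Analyticity is an open condition, so $H$ is analytic at $\theta'$. By
lemmata~\ref{l.gap} and \ref{l.key}, $\theta'$ is dominated. Applied to the
words $a^n$, (D1) shows that $M'_a$ has nonzero spectral radius, and (D2)
shows that it is proximal. \qed

\noindent{\it Proof of theorem~\ref{t.main}.$\;\;$}
In all three cases $\theta$ is regular. By lemma~\ref{l.suff}, (c) implies
(a) and (b). Lemmata~\ref{l.generic} and \ref{l.zerofree}, with
$x=l(\theta(t))$ and $y=r(\theta(t))$, show that (b) implies (c).

Assume (a). By lemma~\ref{l.proximal}, $M_b$ is proximal. If $\theta$ is
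irreducible, lemma~\ref{l.gap} shows that $\theta[\lambda]$ is gapped for all
$\lambda\in[0,1]$. Otherwise we are in case (ii) and there are transient
states. Then lemma~\ref{l.transient} in the appendix gives the same
conclusion. Lemma~\ref{l.key} yields (c). \qed

\begin{remark}
If $\theta$ is irreducible and $M_b$ is proximal, the proof uses only two
parameters. For one generic $g$, analyticity of
$(t,\lambda)\mapsto H((\theta+tg)[\lambda])$ at $(0,1)$ already implies
domination, and hence analyticity in all parameters.
\end{remark}

\section{Hidden Markov sources and quantum random walks}\label{sec.examples}

\subsection{Examples}

\paragraph{Hidden Markov Sources (HMSs).}
In the case solved in \cite{HM}, the criterion depends only on the zero
pattern and on the spectrum of one block. The following example shows that no
criterion consisting of finitely many polynomial inequalities exists in
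general.

Let $B_1,\dots,B_m$ be nonnegative $q\times q$ matrices with $B_m=0$. Take
one state that emits $0$ and, for each $a=1,\dots,m$, a group of $q+1$ states
that emit $a$. The transition block from group $a$ to group $a'$ is
$s(1\oplus B_{a'})$, where $s>0$ is so small that all row sums stay below
$1$. The remaining probability leads to the state $0$, whose own row is
uniform. This chain is irreducible.

\begin{corollary}
$H$ is analytic at this chain if and only if the joint spectral radius
$\lim_n\max_{|w|=n}\|B_w\|^{1/n}$ is less than $1$. Consequently, for ten
suitably labelled states and four symbols, the irreducible stochastic
matrices at which $H$ is analytic do not form a semialgebraic set.
\end{corollary}

\Pf If $w$ contains $0$, then $M_w$ has rank one, and $P(u0v)\asymp P(u)P(v)$.
If $aw$ avoids $0$, then $E_aM_w$ consists of the single block
$s^{|w|}(1\oplus B_w)$, so $P(aw)\asymp s^{|w|}\max(1,\|B_w\|)$. Moreover,
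\[
\|B_w\|\le\|\wedge^2(1\oplus B_w)\|\le\max(\|B_w\|,\|B_w\|^2).
\]
So exponential decay of the $B_w$ gives (D1) and (D2). Conversely, (D1) for
the pair of words $aw$ and $m$ shows that the $B_w$ are bounded. Then (D2)
shows that they decay exponentially.

Now take $m=3$,
$B_1=\beta\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and
$B_2=\alpha\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ with
$0<\alpha<2$ and $1/2<\beta<1$. As $B_2B_1^nB_2=\alpha n\beta^nB_2$, the
condition is $\alpha\max_nn\beta^n<1$. The boundary of this region has a
corner at each $\beta=n/(n+1)$, $n\ge2$, so the region is not semialgebraic.
\qed

\paragraph{Quantum Random Walks (QRWs).}
A QRW \cite{Aharonov,Schoenhuth} is given by a unitary $U$ on
$\bigoplus_{a\in\Sigma}\C^q$, and the node $a$ is measured after every step.
It is the open quantum walk whose block from $a$ to $a'$ is
$\sigma\mapsto U_{a'a}\sigma U_{a'a}^*$. Put
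$U_w:=U_{w_nw_{n-1}}\cdots U_{w_2w_1}$. The maximally mixed state is
stationary, and gives $P(w)=\tr(U_w^*U_w)/(q|\Sigma|)$ for nonempty $w$.

\begin{corollary}
Entropy rate, as a function on the open quantum walks, is analytic at an
irreducible QRW if and only if there are $c,C$ and $\kappa<1$ such that, for
all nonempty words,
\[
P(uv)\ge cP(u)P(v)>0\qquad\text{and}\qquad
s_2(U_w)\le C\kappa^{|w|}s_1(U_w).
\]
\end{corollary}

\Pf The first condition is (D1). For $w=aw'$, the map $N=E_aM_{w'}$ is
$\sigma\mapsto U_w\sigma U_w^*$. Its two largest singular values are
$s_1(U_w)^2\asymp P(w)$ and $s_1(U_w)s_2(U_w)$. Since $M_w=AN$, we have
$c\|\wedge^2M_w\|\le\|\wedge^2N\|\le C\|\wedge^2M_{w'}\|$. Given (D1), the
second condition is therefore equivalent to (D2). \qed

So the walk has to purify its state along every measurement record. For
instance, let $W_0,W_1$ be unitaries on $\C^q$, $q\ge2$, without a common
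nontrivial invariant subspace, and let
$U=2^{-1/2}\left(\begin{smallmatrix}W_0&W_0\\W_1&-W_1\end{smallmatrix}\right)$.
This walk is irreducible and emits fair coin tosses. Yet entropy rate is not
analytic at it, because $s_2(U_w)=s_1(U_w)$.

\subsection{Comparison with earlier work}

Analyticity under uniform contraction goes back to Ruelle \cite{Ruelle} for
Lyapunov exponents and to Han and Marcus \cite{HM} for entropy rate; see also
\cite{HMP,TD}. Lemma~\ref{l.suff} is a version of these results, and its
induction resembles the avalanche principle \cite{GS}. For invertible
matrices, (D2) is the singular value form of domination \cite{BG}. Its
relation to (D1) in dimension two is studied in \cite{BKM}.

The main new implication is from (a) to (c). The closest earlier result known
to us is the binary case with an unambiguous symbol \cite[sec.~7]{HM}. There
entropy rate is an explicit series indexed by one run length, and its complex
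singularities are examined directly. Logarithmic singularities in other
special families were found in \cite{HM2}.

Several tools are borrowed. Analyticity in the weights of a random matrix
product is due to Peres \cite{Peres}, and (\ref{eq.term}) is an estimate of
that type. Sums of exterior squares are used as in \cite{BFPP}.
Sublemma~\ref{sl.hartogs} is a simple case of the theory of separate
analyticity \cite{Siciak}. That absence of zeros implies decay of
correlations is known for spin systems \cite{DS,Regts}, and
lemma~\ref{l.zerofree} shares the use of normal families with \cite{Regts}.
In those results the absence of zeros is a hypothesis on all finite systems.
Here it is derived from the analyticity of a single limit function.

\section{Conclusion}\label{sec.conclusion}

For the models of theorem~\ref{t.main}, entropy rate is analytic only where
the matrix products are dominated. Some questions remain.
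\begin{itemize}
\item Our perturbations point into the interior of the parameter set. On a
smaller family, such as the chains with a fixed zero pattern or the unitary
walks, entropy rate may be analytic without domination. We have no criterion
for such families.
\item Necessity is not proved for reducible open quantum walks, or for
emission models whose transition matrix is periodic or reducible.
\item The disc obtained in lemma~\ref{l.key} may be much smaller than the
domain of analyticity we started from. It would be interesting to know
whether the radius of convergence of entropy rate is determined by the zeros
of the word probabilities.
\end{itemize}

\appendix
\section{Chains with transient states}\label{app}

In this appendix we consider functions of Markov chains whose states are
split into two nonempty sets, called recurrent and transient. No transition
leads from the first set to the second. Bars and hats denote the recurrent
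and the transient diagonal block. Let $\bar\rho(A,\lambda)$ and
$\hat\rho(A,\lambda)$ be the spectral radii of these blocks of $A[\lambda]$.

Let $\cF$ be the set of such matrices $A$ in which all permitted entries are
positive and $\hat\rho(A,1)<\bar\rho(A,1)$. They are regular and have a
positive right Perron vector. We apply lemmata~\ref{l.interior} and
\ref{l.gap} to diagonal blocks, omitting the symbols that do not occur there.
Their proofs do not use $|\Sigma|\ge2$.

\begin{lemma}\label{l.split}
If $\bar A$ is irreducible and gapped, and $\hat\rho(A,1)<\bar\rho(A,1)$,
then $A$ is gapped.
\end{lemma}

\Pf Clearly $A$ is regular. Scale so that $\rho=1$. Then
$\sum_{|u|=n}\|M_u\|$ is bounded and $\sum_{|u|=n}\|\hat M_u\|\to0$. Padding
blocks with zeros, we have $M_{uv}=X+Y$ with $X=M_u\bar M_v$ and
$Y=\hat M_uM_v$. Also
\[
\|\wedge^2(X+Y)\|^{1/2}\le\|\wedge^2X\|^{1/2}+(2\|X\|\|Y\|)^{1/2}+\|Y\|.
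\]
Summing over $|u|=|v|=n$ and using the Cauchy--Schwarz inequality gives
$\Gamma_{2n}(A)\to0$. \qed

For a stochastic $A$, let $P^z$ be the output law when the first state has
distribution $z$, and let $P$ be the stationary output law. A subscript $n$
denotes the marginal on $n$ letters, and $D(\cdot\|\cdot)$ is relative
entropy.

\begin{lemma}\label{l.chi}
Let $A\in\cF$ be stochastic and let $\nu$ be a positive probability vector.
Suppose that $h(\epsilon):=H((1-\epsilon)A+\epsilon\one\nu)$ satisfies
$h(\epsilon)=h(0)+h_1\epsilon+O(\epsilon^2)$ as $\epsilon\downarrow0$. Then
$P(w)>0$ for all $w$, and
\[
\sup_n\sum_{|w|=n}P^\nu(w)^2/P(w)<\infty.
\]
\end{lemma}

\Pf \emph{Step 1: a coupling.} Run the chain $A$ from $X_1\sim\nu$. Let $z_m$
be the conditional law of $X_{m+1}$ given the first $m$ outputs, so that
$z_0=\nu$. Let $z_\infty$ be the conditional law of the next state of the
stationary chain given all past outputs. These can be coupled so that
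\begin{equation}\label{eq.coupling}
\mathbb E\|z_m-z_\infty\|=O(\kappa^m).
\end{equation}
Indeed, $A$ has positive columns, so the two chains can be made to agree from
time $j=\lceil m/2\rceil$ on, except with probability $O(\kappa^m)$. Consider
the laws of $X_{m+1}$ given a recurrent value of $X_j$ and the outputs from
$j$ to $m$. By Birkhoff's theorem they differ by $O(\kappa^m)$. Both
$z_\infty$ and $z_m$ are mixtures of these laws, the latter up to the
conditional probability that $X_j$ is transient. That probability has mean
$O(\kappa^m)$.

\medskip\noindent\emph{Step 2: restarts.} Realize the stationary perturbed
chain by independent Bernoulli($\epsilon$) variables $\xi_j$, where $\xi_j=1$
means that $X_j$ is drawn from $\nu$. Let $Y$ be the output. Given $\xi$, it
splits into independent blocks with law $P^\nu$. If $e(z)$ is the entropy of
$P^z_1$, the conditional entropy rate of $Y$ given $\xi$ is therefore
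\[
\sum_{m\ge0}\epsilon(1-\epsilon)^m\,\mathbb Ee(z_m).
\]
The function $e$ is H\"older continuous and $\mathbb Ee(z_\infty)=h(0)$. By
(\ref{eq.coupling}), the sum equals $h(0)+h_2\epsilon+O(\epsilon^2)$ for some
$h_2$. Hence the mutual information rate $i(\epsilon)$ of $Y$ and $\xi$ has
the form $i_1\epsilon+O(\epsilon^2)$. As the $\xi_j$ are independent, the
chain rule gives, for every $N$,
\begin{equation}\label{eq.sandwich}
I(\xi_1;Y_{-N},\dots,Y_N)\le i(\epsilon)\le I(\xi_1;Y,(\xi_j)_{j\ne1}).
\end{equation}

\noindent\emph{Step 3: the lower bound.} Put $\phi(z):=D(P^\nu\|P^z)$. The
left side of (\ref{eq.sandwich}) is at least $\epsilon$ times the relative
entropy of the law of the window given $\xi_1=1$ with respect to its
unconditional law. Lower semicontinuity gives
$i_1\ge D(P_{N+1}\otimes P^\nu_N\|P_{2N+1})$. Letting $N\to\infty$, we get
\[
i_1\ge\mathbb E\phi(z_\infty)\ge D(P^\nu\|P),
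\]
where the last step is convexity. In particular, every symbol is emitted by
some recurrent state. As $\bar A$ is positive, $P(w)>0$ for all $w$.

For $m\ge1$ the recurrent entries of $z_m$ are bounded below, and $z_\infty$
vanishes on transient states. Thus
$z_\infty\le(1+C\|z_m-z_\infty\|)z_m$, and (\ref{eq.coupling}) gives
\begin{equation}\label{eq.phi}
\mathbb E\phi(z_m)\le i_1+O(\kappa^m).
\end{equation}

\noindent\emph{Step 4: the upper bound.} Condition on $(\xi_j)_{j\ne1}$ and
$(Y_j)_{j\le0}$, which together are independent of $\xi_1$. Let the
neighbouring restarts occur at times $1-m$ and $1+n$. Here $m,n\ge1$ are
independent and geometric. Only $Y_1,\dots,Y_n$ depend on $\xi_1$. Their law
is $Q=P^\nu_n$ if $\xi_1=1$, and $Q'=P^{z_m}_n$ otherwise. So the right side
of (\ref{eq.sandwich}) equals
\[
\epsilon\,\mathbb ED(Q\|Q')-\mathbb ED(\epsilon Q+(1-\epsilon)Q'\|Q').
\]
By (\ref{eq.phi}), the first term is at most $i_1\epsilon+O(\epsilon^2)$.
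Hence the second expectation is at most $C\epsilon^2$.

Now fix $N$. Restrict that expectation to the event $n\ge N$, keep only the
first $N$ letters, and use joint convexity to average over $m$ and $z_m$.
With $\tilde P:=\sum_{m\ge1}\epsilon(1-\epsilon)^{m-1}P_N^{\nu A^m}$ we get
\[
(1-\epsilon)^{N-1}D(\epsilon P^\nu_N+(1-\epsilon)\tilde P\,\|\,\tilde P)
\le C\epsilon^2.
\]
Divide by $\epsilon^2$ and let $\epsilon\to0$. Since $\tilde P\to P_N$, this
gives $\sum_{|w|=N}P^\nu(w)^2/P(w)\le1+2C$, with $C$ independent of $N$. \qed

\begin{lemma}\label{l.nocross}
If $A\in\cF$ and $H$ is analytic at $A$, then
$\hat\rho(A,\lambda)<\bar\rho(A,\lambda)$ for all $\lambda\in[0,1]$.
\end{lemma}

\Pf Otherwise let $\lambda_*<1$ be the largest value in $[0,1]$ with
equality. By lemma~\ref{l.proximal}, $M_b$ is proximal, so $\lambda_*>0$.

Let $\lambda\in(\lambda_*,1]$. Then $A[\lambda]$ lies in $\cF$, and it is
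gapped by lemmata~\ref{l.interior} and \ref{l.split}. By
lemma~\ref{l.propagate} and (\ref{eq.HL}), the function
$t\mapsto H(A[\lambda]+tG)$ is analytic at $0$ for every positive matrix $G$.
Its value at $t=0$ is included in this assertion, because entropy rate is
continuous there. Indeed, the series in the proof of lemma~\ref{l.propagate}
converges uniformly in $t$, and its terms are continuous at $t=0$ once the
terms $p_{t,\lambda}(w)\log\langle M_w(t)\rangle$ with $M_w(0)=0$ are read as
$0$. At $t=0$, (\ref{eq.series}) and (\ref{eq.HL}) still hold on the words of
positive probability: the ratio
$\lambda^{k(w)}\rho^{-n}\|M_w\|/p_{0,\lambda}(w)$ is bounded below and has
bounded mean over $|w|=n$, so its logarithm has bounded mean.

Normalizing $A[\lambda]$ by a diagonal similarity and a scalar preserves
positivity of $G$. So lemma~\ref{l.chi} applies to the normalized matrix,
with $\epsilon=t/(1+t)$. It shows that no $\bar M_w$ vanishes and that
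\[
S_n(\lambda):=\bar\rho(A,\lambda)^{-n}\sum_{|w|=n}\lambda^{k(w)}
\frac{\|\hat M_w\|^2}{\|\bar M_w\|}
\]
is bounded in $n$.

Since $\hat A$ is positive, $\|\hat M_{uv}\|\ge c\|\hat M_u\|\|\hat M_v\|$.
Thus $S_{n+m}\ge c^2S_nS_m$, with $c$ independent of $\lambda$. Boundedness
forces $S_n(\lambda)\le c^{-2}$ for all $n$. By continuity this also holds at
$\lambda_*$.

Let $\hat P$ and $\bar P$ be the sources of the two positive diagonal blocks
of $A[\lambda_*]$. Their spectral radii agree, so
$\sum_{|w|=n}\hat P(w)^2/\bar P(w)\asymp S_n(\lambda_*)$ is bounded. The
likelihood ratios form an $L^2$-bounded martingale, so $\hat P\ll\bar P$.
Both sources are stationary and ergodic, hence equal. It follows that
$\|\hat M_w\|\asymp\|\bar M_w\|$. Summing over $|w|=n$ gives
$\hat\rho(A,1)=\bar\rho(A,1)$, a contradiction. \qed

\begin{lemma}\label{l.transient}
Let $A$ be a stochastic matrix with one recurrent class and at least one
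transient state. If $H$ is analytic at $A$, then $A[\lambda]$ is gapped for
all $\lambda\in[0,1]$.
\end{lemma}

\Pf Multiply $\hat A$ by $1+\delta$, with $\delta>0$ small. The resulting
matrix is a limit of matrices in $\cF$ at which $H$ is analytic. By
lemma~\ref{l.nocross},
\[
(1+\delta)\hat\rho(A,\lambda)\le\bar\rho(A,\lambda)\qquad(0\le\lambda\le1).
\]
By lemma~\ref{l.proximal}, $M_b$ is proximal, so $A[0]$ is gapped. The
inequality at $\lambda=0$ shows that $\bar M_b$ carries the leading
eigenvalue and is proximal too. For $\lambda>0$, the block $\bar A[\lambda]$
is irreducible, and it is gapped by lemma~\ref{l.gap}. Now
lemma~\ref{l.split} shows that $A[\lambda]$ is gapped. \qed

\begin{thebibliography}{99}

\bibitem{Aharonov} D.~Aharonov, A.~Ambainis, J.~Kempe and U.~Vazirani,
``Quantum walks on graphs'', \emph{Proc.\ 33rd ACM STOC}, 2001.

\bibitem{Attal} S.~Attal, F.~Petruccione, C.~Sabot and I.~Sinayskiy, ``Open
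quantum random walks'', \emph{J.~Stat.\ Phys.}, 2012, vol.~147.

\bibitem{BKM} B.~B\'ar\'any, A.~K\"aenm\"aki and I.D.~Morris, ``Domination,
almost additivity, and thermodynamic formalism for planar matrix cocycles'',
arXiv:1802.01916.

\bibitem{BFPP} T.~Benoist, M.~Fraas, Y.~Pautrat and C.~Pellegrini,
``Invariant measure for quantum trajectories'', \emph{Probab.\ Theory Related
Fields}, 2019, vol.~174.

\bibitem{BP} A.~Berman and R.J.~Plemmons, \emph{Nonnegative Matrices in the
Mathematical Sciences}. SIAM, 1994.

\bibitem{Birkhoff} G.~Birkhoff, ``Extensions of Jentzsch's theorem'',
\emph{Trans.\ Amer.\ Math.\ Soc.}, 1957, vol.~85.

\bibitem{Blackwell} D.~Blackwell, ``The entropy of functions of finite-state
Markov chains'', \emph{Trans.\ First Prague Conf.\ Information Theory}, 1957.

\bibitem{BG} J.~Bochi and N.~Gourmelon, ``Some characterizations of
domination'', \emph{Math.~Z.}, 2009, vol.~263.

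\bibitem{DS} R.L.~Dobrushin and S.B.~Shlosman, ``Completely analytical
interactions: constructive description'', \emph{J.~Stat.\ Phys.}, 1987,
vol.~46.

\bibitem{GS} M.~Goldstein and W.~Schlag, ``H\"older continuity of the
integrated density of states for quasi-periodic Schr\"odinger equations and
averages of shifts of subharmonic functions'', \emph{Ann.\ of Math.}, 2001,
vol.~154.

\bibitem{HM} G.~Han and B.~Marcus, ``Analyticity of entropy rate of hidden
Markov chains'', \emph{IEEE Trans.\ Inf.\ Theory}, 2006, vol.~52(12),
pp.~5251--5266.

\bibitem{HM2} G.~Han and B.~Marcus, ``Asymptotics of entropy rate in special
families of hidden Markov chains'', arXiv:0810.2144.

\bibitem{HMP} G.~Han, B.~Marcus and Y.~Peres, ``A note on a complex Hilbert
metric with application to domain of analyticity for entropy rate of hidden
Markov processes'', arXiv:0905.2479.

\bibitem{Peres} Y.~Peres, ``Analytic dependence of Lyapunov exponents on
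transition probabilities'', in \emph{Lyapunov Exponents}, Lecture Notes in
Math.\ 1486, Springer, 1991.

\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\bibitem{Regts} G.~Regts, ``Absence of zeros implies strong spatial mixing'',
arXiv:2111.04809.

\bibitem{Ruelle} D.~Ruelle, ``Analyticity properties of the characteristic
exponents of random matrix products'', \emph{Adv.\ Math.}, 1979, vol.~32.

\bibitem{Schoenhuth} A.~Sch\"onhuth, ``On analytic properties of entropy
rate'', arXiv:0804.2469.

\bibitem{Siciak} J.~Siciak, ``Separately analytic functions and envelopes of
holomorphy of some lower dimensional subsets of $\C^n$'', \emph{Ann.\ Polon.\
Math.}, 1969, vol.~22.

\bibitem{TD} V.Z.B.~Tadi\'c and A.~Doucet, ``Analyticity of entropy rates of
continuous-state hidden Markov models'', arXiv:1806.09589.

\end{thebibliography}
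\end{document}
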